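# A Short Proof of the Performance Bounds for Uncertainty Compensation-Based MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the performance bounds behind the uncertainty compensation-based model predictive control (UC-MPC) of Tao, Zhao, Kolmanovsky and Hovakimyan. The plant is linear, with a bounded unmatched disturbance and a matched uncertainty that is bounded and Lipschitz on compact sets of states, uniformly in time. Under their filter and sample time conditions, an $\mathcal L_1$ adaptive controller ($\mathcal L_1$AC) keeps each state and each input within an explicit distance of its nominal value. We obtain these bounds with the same constants and no additional hypothesis. The proof clips the argument of the uncertainty to a tube around the nominal trajectory, and one inequality shows that the clipping never acts. It uses no reference system, no coordinate transformation, and no argument by contradiction.

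## I. Introduction

A controller for a physical system has to respect limits on states and inputs even when its model is inaccurate. **Tube MPC** does so by planning for a nominal model and reserving a margin for the deviation of the plant from the plan [1]. The margin can be reduced by **uncertainty compensation**, in which an inner loop estimates part of the model error and cancels it. An $\mathcal L_1$AC [2] suits this purpose because its transient error has a computable bound. It was combined with MPC in [3] and with a reference governor in [4], in both cases for matched uncertainties. The UC-MPC scheme of Tao et al. [5] also admits unmatched disturbances. Its main result, [5, Lemma 4], bounds the deviation of each state and each input separately.

The proofs of this result that we know of rely on **comparison with a reference system**, an ideal closed loop with access to the true uncertainty. Following [2], [4], the authors of [5] first bound the reference system by contradiction. A second argument by contradiction bounds its distance from the adaptive loop. The reference system is then compared with the nominal system, and the estimates for this pair are repeated in $n$ scaled coordinate systems. In total, the result rests on six other lemmas. The recent extended version [6] adds a feedback design and a recursive feasibility analysis. However, it keeps both the reference system and the transformations.

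**Direct estimates** are available in related settings. For a quadrotor with an $\mathcal L_1$AC, the authors of [7] bound the uncertainty on a tube and use a Lyapunov function to confine the state to that tube. However, their tube has a single radius, and their bounds involve the time derivative of the uncertainty. Componentwise bounds without scaling are derived in [8] for perturbed switching linear systems. Neither result gives the bounds of [5].

**Contribution:** This paper proves [5, Lemma 4], with its original constants, from one linear estimate and one clipping argument. The linear estimate is the usual calculation for the piecewise-constant estimation law [2, Section 3.3], [4], [5], and we reprove it in full. Modifying a nonlinearity outside a region and then showing that the solution stays inside is also classical, for example in the method of lower and upper solutions [9]. What we add is the observation that two nested boxes around the nominal trajectory can replace the reference system with no loss in the constants.

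The resulting proof has three features:

- It compares the plant directly with the nominal system, and both arguments by contradiction disappear.
- It reads the individual bounds from the rows of the transfer matrices, so no transformed system is analyzed.
- It yields existence of the closed-loop solution for all time in the same step as the bounds.

*Notations*: We write $\mathbb Z_1^n=\{1,\dots,n\}$, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces. Let $\Omega(\rho)=\{z:\|z\|_\infty\le\rho\}$ and $\|v\|_{\mathcal L_\infty}=\sup_{t\ge0}\|v(t)\|_\infty$. The *box with radii* $r_i$ is $\{z:|z_i|\le r_i\text{ for all }i\}$, and $\mathcal X\ominus\mathcal Y=\{z:z+\mathcal Y\subset\mathcal X\}$. For a stable proper transfer matrix $\mathcal H$, the signal $\mathcal Hv$ is the zero-state response to $v$, and $\|\mathcal H\|_{\mathcal L_1}$ is the induced $\mathcal L_\infty$ gain [4, Definition 1]. The $i$th row of $\mathcal H$ is $[\mathcal H]_i$. If $D$ is diagonal and $D[i,i]=1$, then $\mathcal H$ and $D\mathcal H$ have the same $i$th row. Hence

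$$
|(\mathcal Hv)_i(t)|\le\|[\mathcal H]_i\|_{\mathcal L_1}\|v\|_{\mathcal L_\infty},
\qquad
\|[\mathcal H]_i\|_{\mathcal L_1}\le\|D\mathcal H\|_{\mathcal L_1}.
\tag{1}
$$

## II. Problem Statement

The plant studied in [5] is

$$
\dot x(t)=Ax(t)+B\big(u(t)+f(t,x(t))\big)+B_uw(t),\qquad x(0)=x_0,
\tag{2}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $x_0$ in a compact set $\mathcal X_0$. The columns of $B$ are independent and $B_u^\top B=0$. Thus $B^\dagger\triangleq(B^\top B)^{-1}B^\top$ satisfies $B^\dagger B=I_m$ and $B^\dagger B_u=0$.

**Assumption 1.** The functions $f$ and $w$ are measurable in $t$, and $\|w\|_{\mathcal L_\infty}\le b_w$. For each compact set $\mathcal Z$ there are constants $L_{f,\mathcal Z}$ and $b_{f_j,\mathcal Z}$ with

$$
\|f(t,x)-f(t,z)\|_\infty\le L_{f,\mathcal Z}\|x-z\|_\infty,
\qquad
|f_j(t,x)|\le b_{f_j,\mathcal Z}
\tag{3}
$$

for all $x,z\in\mathcal Z$, $t\ge0$ and $j\in\mathbb Z_1^m$. We set $b_{f,\mathcal Z}\triangleq\max_jb_{f_j,\mathcal Z}$.

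*Remark 1.* Assumption 1 is implied by [5, Assumption 1]. That paper also requires $f$ to be Lipschitz in $t$ and $[B\ B_u]$ to have rank $n$. Neither property is needed here.

The control input is

$$
u(t)=K_xx(t)+u_{\rm opt}(t)+u_{\rm a}(t),
\tag{4}
$$

where $A_m\triangleq A+BK_x$ is Hurwitz and $u_{\rm a}$ is the adaptive input. The signal $u_{\rm opt}$ is bounded and measurable. In UC-MPC it is planned for the nominal system

$$
\dot x_{\rm n}=A_mx_{\rm n}+Bu_{\rm opt},\qquad x_{\rm n}(0)=x_0,\qquad u_{\rm n}=K_xx_{\rm n}+u_{\rm opt}.
\tag{5}
$$

Our goal is to bound every component of $x-x_{\rm n}$, $u_{\rm a}$ and $u-u_{\rm n}$ for all $t\ge0$.

## III. Overview of the Proof

If $f(t,x(t))$ is regarded as an external signal, the closed loop is linear, and a bound on that signal gives a bound on $x-x_{\rm n}$. Two difficulties remain.

The first concerns the constants. The result of [5] uses the size of $f$ on a set $\mathcal X_r$ that need not contain $x(t)$. The reference trajectory resolves this by supplying, at each time, a point of $\mathcal X_r$ within a margin $\gamma_1$ of $x(t)$. However, such a point does not have to lie on any trajectory. We center two boxes at $x_{\rm n}(t)$: an inner box contained in $\mathcal X_r$, and an outer box whose radii are larger by $\gamma_1$. Every point of the outer box is then within $\gamma_1$ of $\mathcal X_r$.

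The second difficulty is that the bound on $f$ requires $x(t)$ to be in the outer box, which is what we want to prove. We therefore clip the argument of $f$ to that box, so that the bound holds unconditionally. The linear estimate then places $x(t)$ in the outer box, where clipping has no effect. The clipping belongs to the analysis only, and the controller is unchanged.

## IV. $\mathcal L_1$AC With Individual Performance Bounds

We first recall the controller of [5]. Fix a Hurwitz matrix $A_e$ and a sample time $T>0$, and let $\Phi(t)\triangleq\int_0^te^{A_e\tau}d\tau$. The matrix $\Phi(T)=A_e^{-1}(e^{A_eT}-I_n)$ is invertible because $A_e$ is Hurwitz. The **low-pass filter** $\mathcal C(s)$ is diagonal, with entries $\mathcal C_j(s)=k_f^j/(s+k_f^j)$ and $k_f^j>0$. With $\tilde x\triangleq\hat x-x$, the **state predictor**, **estimation law** and **control law** are

$$
\dot{\hat x}=A_mx+B(u_{\rm opt}+u_{\rm a})+\hat\sigma+A_e\tilde x,\qquad\hat x(0)=x_0,
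\tag{6a}
$$

$$
\hat\sigma(t)=-\Phi^{-1}(T)e^{A_eT}\tilde x(kT),\qquad t\in[kT,(k+1)T),\quad k=0,1,\dots,
\tag{6b}
$$

$$
u_{\rm a}=-\mathcal CB^\dagger\hat\sigma.
\tag{6c}
$$

The bounds involve the stable proper transfer matrices

$$
\begin{aligned}
\mathcal H_{xm}&\triangleq(sI_n-A_m)^{-1}B, &\qquad \mathcal H_{xu}&\triangleq(sI_n-A_m)^{-1}B_u,\\
\mathcal G_{xm}&\triangleq\mathcal H_{xm}(I_m-\mathcal C), & \mathcal F&\triangleq\mathcal CB^\dagger(sI_n-A_e).
\end{aligned}
\tag{7}
$$

Given a compact set $\mathcal X_a$ and a margin $\gamma_1>0$, the constants of [5] are

$$
\begin{aligned}
\bar\alpha_0&\triangleq\int_0^T\|e^{A_e\tau}B\|_\infty d\tau,\qquad
\bar\alpha_1\triangleq\int_0^T\|e^{A_e\tau}B_u\|_\infty d\tau,\\
\bar\alpha_2&\triangleq\max_{t\in[0,T]}\|e^{A_et}\|_\infty,\qquad
\bar\alpha_3\triangleq\int_0^T\|e^{A_e\tau}\Phi^{-1}(T)e^{A_eT}\|_\infty d\tau,\\
\gamma_0&\triangleq(\bar\alpha_0b_{f,\mathcal X_a}+\bar\alpha_1b_w)(\bar\alpha_2+\bar\alpha_3+1),\\
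\gamma_2&\triangleq\|\mathcal C\|_{\mathcal L_1}L_{f,\mathcal X_a}\gamma_1+\|\mathcal F\|_{\mathcal L_1}\gamma_0.
\end{aligned}
\tag{8}
$$

The small-gain condition [5, (13b)] and the sample time condition [5, (25)] are together equivalent to

$$
\|\mathcal G_{xm}\|_{\mathcal L_1}L_{f,\mathcal X_a}\gamma_1+\|\mathcal H_{xm}\mathcal F\|_{\mathcal L_1}\gamma_0<\gamma_1.
\tag{9}
$$

We now define the two boxes. Given $\beta_1,\dots,\beta_m\ge0$, put

$$
\beta\triangleq\max_j\beta_j,\qquad
\varepsilon_i\triangleq\|[\mathcal G_{xm}]_i\|_{\mathcal L_1}\beta+\|[\mathcal H_{xu}]_i\|_{\mathcal L_1}b_w.
\tag{10}
$$

Let $\mathcal E$ be the box with radii $\varepsilon_i$, and let $\mathcal E^+$ be the box with radii $\varepsilon_i+\gamma_1$.

**Lemma 1.** *Let Assumption 1 and (9) hold. Suppose that, for all $t\ge0$,*

$$
x_{\rm n}(t)+\mathcal E^+\subset\mathcal X_a,
\tag{11a}
$$

$$
|f_j(t,z)|\le\beta_j\quad\text{for all }z\in x_{\rm n}(t)+\mathcal E,\ j\in\mathbb Z_1^m.
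\tag{11b}
$$

*Then the closed loop (2), (4), (6) has a unique solution on $[0,\infty)$, and for all $t\ge0$ and $j\in\mathbb Z_1^m$,*

$$
x(t)-x_{\rm n}(t)\in\mathcal E^+,\qquad
|u_{{\rm a},j}(t)|\le\|\mathcal C_j\|_{\mathcal L_1}\beta_j+\gamma_2.
\tag{12}
$$

The remaining hypotheses of [5] serve only to verify (11). To state them, fix $\rho_r>0$ and define, for a diagonal matrix $D$,

$$
\begin{aligned}
R(D)\triangleq{}&\|D\mathcal G_{xm}\|_{\mathcal L_1}b_{f,\Omega(\rho_r)}+\|D\mathcal H_{xu}\|_{\mathcal L_1}b_w\\
&+\|D\mathcal H_{xm}\|_{\mathcal L_1}\|u_{\rm opt}\|_{\mathcal L_\infty}
+\|sD(sI_n-A_m)^{-1}\|_{\mathcal L_1}\max_{z\in\mathcal X_0}\|z\|_\infty.
\end{aligned}
\tag{13}
$$

**Theorem 1** ([5, Lemma 4]). *Let Assumption 1 hold, let $\rho_r,\gamma_1>0$, and let (9) hold with $\mathcal X_a=\Omega(\rho_r+\gamma_1)$. For each $i\in\mathbb Z_1^n$, let $D_i$ be a diagonal matrix with diagonal entries in $(0,1]$ and $D_i[i,i]=1$. Suppose that*

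$$
R(I_n)<\rho_r,\qquad R(D_i)<\check\rho_r^i\quad(i\in\mathbb Z_1^n),
\tag{14}
$$

*and let $\mathcal X_r$ be the box with radii $\check\rho_r^i$. Then the closed loop (2), (4), (6) has a unique solution on $[0,\infty)$, and $x(t)$ remains in $\mathcal X_a$. Moreover, for all $t\ge0$, $i\in\mathbb Z_1^n$ and $j\in\mathbb Z_1^m$,*

$$
|x_i(t)-x_{{\rm n},i}(t)|\le\tilde\rho^i\triangleq\|D_i\mathcal G_{xm}\|_{\mathcal L_1}b_{f,\mathcal X_r}+\|D_i\mathcal H_{xu}\|_{\mathcal L_1}b_w+\gamma_1,
\tag{15a}
$$

$$
|u_{{\rm a},j}(t)|\le\rho_{u_{\rm a}}^j\triangleq\|\mathcal C_j\|_{\mathcal L_1}b_{f_j,\mathcal X_r}+\gamma_2,
\tag{15b}
$$

$$
|u_j(t)-u_{{\rm n},j}(t)|\le\tilde\rho_u^j\triangleq\rho_{u_{\rm a}}^j+\sum_{i=1}^n|K_x[j,i]|\,\tilde\rho^i.
\tag{15c}
$$

Lemma 1 and Theorem 1 are proved in Appendices A and B.

*Remark 2.* The matrix $D_i$ is called $\mathrm T_x^i$ in [5]. The conditions (14) are [5, (13a) and (37)], and the bounds (15) are [5, (41) and (42)]. In [5, (37)] we read the symbol $\mathcal H^i_{\check xv}$ as $D_i\mathcal H_{xm}$ and the transformed uncertainty bound as $b_{f,\Omega(\rho_r)}$, as the proof of [5, Lemma 3] does.

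*Remark 3.* We keep the matrices $D_i$ only to reproduce the original statement. The proof gives the radii $\varepsilon_i+\gamma_1$, which use row norms and never exceed $\tilde\rho^i$.

Although Theorem 1 no longer depends on it, the reference system is of interest as a benchmark for the estimator. It is defined by

$$
\dot x_{\rm r}=A_mx_{\rm r}+B(u_{\rm opt}+u_{\rm r}+\eta_{\rm r})+B_uw,\qquad u_{\rm r}=-\mathcal C\eta_{\rm r},
\tag{16}
$$

where $\eta_{\rm r}(t)=f(t,x_{\rm r}(t))$ and $x_{\rm r}(0)=x_0$. The usual comparison with it now follows as a consequence.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\|x-x_{\rm r}\|_{\mathcal L_\infty}\le\gamma_1$ and $\|u_{\rm a}-u_{\rm r}\|_{\mathcal L_\infty}\le\gamma_2$.*

The proof is in Appendix C. With $D_i=I_n$ and $\check\rho_r^i=\rho_r$, Theorem 1 and Corollary 1 also give all four bounds of [5, Lemma 1].

## V. UC-MPC: Constraint Satisfaction via the Bounds

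Let the state and input constraint sets $\mathcal X$ and $\mathcal U$ be compact and contain the origin. Let $\tilde{\mathcal X}$ and $\tilde{\mathcal U}$ be the boxes with radii $\tilde\rho^i$ and $\tilde\rho_u^j$. UC-MPC computes $u_{\rm opt}$ from the nominal state alone. When its optimization problem is recursively feasible, as postulated in [5, Assumption 2], it enforces

$$
x_{\rm n}(t)\in\mathcal X\ominus\tilde{\mathcal X},\qquad u_{\rm n}(t)\in\mathcal U\ominus\tilde{\mathcal U},\qquad t\ge0.
\tag{17}
$$

**Corollary 2.** *Under the hypotheses of Theorem 1 and (17), $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$ for all $t\ge0$. The same is true if, throughout (8), (9) and (13)–(15), the constants of Assumption 1 are taken on $\Omega(\rho_r)\cap\mathcal X$, $\mathcal X_r\cap\mathcal X$ and $\mathcal X_a\cap\mathcal X$ in place of $\Omega(\rho_r)$, $\mathcal X_r$ and $\mathcal X_a$.*

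The proof is in Appendix D.

*Remark 4.* Intersections with $\mathcal X$ are used in [5, Algorithm 1], although they do not appear in the statement of [5, Lemma 4]. Lemma 1 accommodates them because its estimates use $f$ only on the tube $x_{\rm n}(t)+\mathcal E^+$.

## VI. Conclusion

We proved the individual state and input bounds of UC-MPC under the conditions of [5] and with the same constants. Once the argument of the uncertainty is clipped to a tube, a linear estimate applies for all time, and the small-gain and sample time conditions ensure that the state stays in that tube. The comparison with the reference system follows as a corollary. So does constraint satisfaction, provided that the nominal trajectory meets the tightened constraints.

## Appendix

The only outside result we use is the basic existence and uniqueness theorem for $\dot z=g(t,z)$ [10, Appendix C]. Let $g$ be measurable in $t$, with $g(\cdot,0)$ locally integrable. If $g$ is Lipschitz in $z$ on compact sets, uniformly in $t$, then an initial value problem has at most one absolutely continuous solution. If the Lipschitz bound is global, the solution exists on the whole time interval. We apply this to one sampling interval after another. On each of them $\hat\sigma$ is constant, and the closed loop is a differential equation in $(x,\hat x,u_{\rm a})$ that is affine apart from $f$.

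We begin with the linear estimate.

**Lemma 2.** *In the closed loop (2), (4), (6), replace $f(t,x(t))$ by a measurable signal $\eta$ with $\|\eta\|_{\mathcal L_\infty}\le b_{f,\mathcal X_a}$, and let $\|w\|_{\mathcal L_\infty}\le b_w$. Then*

$$
\|x-x_{\rm n}-\mathcal G_{xm}\eta-\mathcal H_{xu}w\|_{\mathcal L_\infty}\le\|\mathcal H_{xm}\mathcal F\|_{\mathcal L_1}\gamma_0,
\tag{18a}
$$

$$
\|u_{\rm a}+\mathcal C\eta\|_{\mathcal L_\infty}\le\|\mathcal F\|_{\mathcal L_1}\gamma_0.
\tag{18b}
$$

*Proof.* Put $\sigma=B\eta+B_uw$. Subtracting the plant from the predictor gives

$$
\dot{\tilde x}=A_e\tilde x+\hat\sigma-\sigma,\qquad\tilde x(0)=0.
\tag{19}
$$

By (6b) and variation of constants, for $t\in[0,T]$,

$$
\tilde x(kT+t)=\big[e^{A_et}-\Phi(t)\Phi^{-1}(T)e^{A_eT}\big]\tilde x(kT)-\int_0^te^{A_e(t-\tau)}\sigma(kT+\tau)\,d\tau.
$$

The integral has norm at most $d\triangleq\bar\alpha_0b_{f,\mathcal X_a}+\bar\alpha_1b_w$. The matrix in brackets vanishes at $t=T$, so $\|\tilde x(kT)\|_\infty\le d$ for every $k$. Its norm is at most $\bar\alpha_2+\bar\alpha_3$ on $[0,T]$, so $\|\tilde x\|_{\mathcal L_\infty}\le(\bar\alpha_2+\bar\alpha_3+1)d=\gamma_0$.

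Multiplying (19) by $B^\dagger$ gives $B^\dagger\hat\sigma=\eta+B^\dagger(\dot{\tilde x}-A_e\tilde x)$. Since $\tilde x(0)=0$, the control law (6c) becomes $u_{\rm a}=-\mathcal C\eta-\mathcal F\tilde x$. Consequently,

$$
x-x_{\rm n}=\mathcal H_{xm}(u_{\rm a}+\eta)+\mathcal H_{xu}w=\mathcal G_{xm}\eta+\mathcal H_{xu}w-\mathcal H_{xm}\mathcal F\tilde x.
$$

These two identities and the bound on $\tilde x$ give (18). ∎

### A. Proof of Lemma 1

Let $\Pi:\mathbb R^n\to\mathcal E^+$ clip the $i$th coordinate to $[-\varepsilon_i-\gamma_1,\ \varepsilon_i+\gamma_1]$ for each $i$. Consider the closed loop with $f$ replaced by

$$
\bar f(t,x)\triangleq f\big(t,\ x_{\rm n}(t)+\Pi(x-x_{\rm n}(t))\big).
$$

By (11a), and because $\Pi$ is 1-Lipschitz, $\bar f$ is bounded by $b_{f,\mathcal X_a}$ and globally Lipschitz in $x$. The modified loop therefore has a solution on $[0,\infty)$, and Lemma 2 applies to it with $\eta(t)=\bar f(t,x(t))$.

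Each point of $x_{\rm n}(t)+\mathcal E^+$ is within $\gamma_1$ of a point of $x_{\rm n}(t)+\mathcal E$, and both points lie in $\mathcal X_a$. Hence (3) and (11b) give

$$
|\eta_j(t)|\le\beta_j+L_{f,\mathcal X_a}\gamma_1,\qquad t\ge0,\ j\in\mathbb Z_1^m.
\tag{20}
$$

Take the $i$th row of (18a), and use (1), (20) and then (9):

$$
\begin{aligned}
|x_i(t)-x_{{\rm n},i}(t)|
&\le\|[\mathcal G_{xm}]_i\|_{\mathcal L_1}(\beta+L_{f,\mathcal X_a}\gamma_1)+\|[\mathcal H_{xu}]_i\|_{\mathcal L_1}b_w+\|\mathcal H_{xm}\mathcal F\|_{\mathcal L_1}\gamma_0\\
&\le\varepsilon_i+\gamma_1.
\end{aligned}
$$

Thus $x(t)-x_{\rm n}(t)\in\mathcal E^+$, and so $\bar f(t,x(t))=f(t,x(t))$, for all $t\ge0$. This trajectory therefore solves the original closed loop, whose solution is unique by (3). Finally, since $\mathcal C$ is diagonal, (18b) and (20) give

$$
|u_{{\rm a},j}(t)|\le\|\mathcal C_j\|_{\mathcal L_1}(\beta_j+L_{f,\mathcal X_a}\gamma_1)+\|\mathcal F\|_{\mathcal L_1}\gamma_0\le\|\mathcal C_j\|_{\mathcal L_1}\beta_j+\gamma_2.
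$$

This proves (12). ∎

### B. Proof of Theorem 1

Choose $\beta_j=\min\{b_{f_j,\Omega(\rho_r)},\,b_{f_j,\mathcal X_r}\}$. The nominal state is $x_{\rm n}(t)=(\mathcal H_{xm}u_{\rm opt})(t)+e^{A_mt}x_0$, and the last term is the response of $s(sI_n-A_m)^{-1}$ to the constant input $x_0$. Since $\beta\le b_{f,\Omega(\rho_r)}$, it follows from (1), (10) and (13) that

$$
|x_{{\rm n},i}(t)|+\varepsilon_i\le R(D)\qquad\text{for every diagonal }D\text{ with }D[i,i]=1.
$$

Taking $D=I_n$ and $D=D_i$, and using (14), we obtain

$$
x_{\rm n}(t)+\mathcal E\subset\Omega(\rho_r)\cap\mathcal X_r.
\tag{21}
$$

This gives (11b). It also gives (11a), because $\mathcal X_a=\Omega(\rho_r+\gamma_1)$. By Lemma 1, the solution exists, is unique, satisfies (12), and hence has $x(t)\in\mathcal X_a$.

Since $\beta_j\le b_{f_j,\mathcal X_r}$, (1) yields $\varepsilon_i+\gamma_1\le\tilde\rho^i$, and (12) implies (15a) and (15b). The identity $u-u_{\rm n}=K_x(x-x_{\rm n})+u_{\rm a}$ then gives (15c). ∎

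### C. Proof of Corollary 1

For any bounded measurable signal $\eta_{\rm r}$, the equations (16) give

$$
x_{\rm r}-x_{\rm n}=\mathcal G_{xm}\eta_{\rm r}+\mathcal H_{xu}w,\qquad u_{\rm r}=-\mathcal C\eta_{\rm r}.
\tag{22}
$$

The reference system thus satisfies (18) with zero left-hand sides, and the argument of Appendix A applies to it unchanged, with the $\beta_j$ of Appendix B. Hence $x_{\rm r}$ exists on $[0,\infty)$ and, like $x$, stays in $\mathcal X_a$. In particular, $\Delta\triangleq\|x-x_{\rm r}\|_{\mathcal L_\infty}$ is finite, and $\eta(t)=f(t,x(t))$ satisfies $\|\eta-\eta_{\rm r}\|_{\mathcal L_\infty}\le L_{f,\mathcal X_a}\Delta$. Combining (18) with (22),

$$
\begin{aligned}
\Delta&\le\|\mathcal G_{xm}\|_{\mathcal L_1}L_{f,\mathcal X_a}\Delta+\|\mathcal H_{xm}\mathcal F\|_{\mathcal L_1}\gamma_0,\\
\|u_{\rm a}-u_{\rm r}\|_{\mathcal L_\infty}&\le\|\mathcal C\|_{\mathcal L_1}L_{f,\mathcal X_a}\Delta+\|\mathcal F\|_{\mathcal L_1}\gamma_0.
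\end{aligned}
$$

The first inequality and (9) give $\Delta\le\gamma_1$. The right-hand side of the second is then at most $\gamma_2$. ∎

### D. Proof of Corollary 2

The first claim follows from (15), (17) and the definition of $\ominus$. For the second, repeat Appendix B with $\beta_j=\min\{b_{f_j,\Omega(\rho_r)\cap\mathcal X},\,b_{f_j,\mathcal X_r\cap\mathcal X}\}$. The inclusions (21) and $\mathcal E^+\subset\tilde{\mathcal X}$ hold as before, since their derivation involves only the nominal system and the constants. By (17), we also have $x_{\rm n}(t)+\mathcal E^+\subset\mathcal X$. Hence (11) holds with $\mathcal X_a\cap\mathcal X$ in place of $\mathcal X_a$. Lemma 1 gives (15) with the new constants, and (17) again gives $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$. ∎
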